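\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\lcm}{\mathrm{lcm}}

\begin{document}

\title{A Short Proof of the Periodicity Bounds for Task-Level
Fixed-Priority Scheduling upon Unrelated Multiprocessors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider periodic tasks with offsets and constant execution
requirements, run upon unrelated processors by a global, preemptive,
work-conserving, task-level fixed-priority scheduler. Cucu and Goossens
bounded the instant from which a feasible schedule of such a system
repeats, for constrained and for arbitrary deadlines. We prove both
bounds from the definitions. For arbitrary deadlines, the difficult
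case, we replace the comparison of system states and the overload
argument by one observation: emptying the queue of a task does not
change whether that task is active one hyper-period later. The proof
gives a bound that is never larger than the original one. It also shows
that the assignment of tasks to processors repeats from that bound even
if deadlines are missed, provided that late jobs are not dropped.
Finally, we recover the corresponding exact feasibility tests in the
discrete model in which a task may serve several of its jobs in one
time unit.
\end{abstract}

\section{Introduction}\label{intro}

A periodic real-time system releases jobs forever, but a simulation of
it must stop. To validate such a system by simulation, one needs to know
when its schedule starts to repeat. The releases repeat with the
\emph{hyper-period} $P$, the least common multiple of the task periods,
once every task has started. The schedule may need longer to settle,
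because unfinished work is carried forward.

We study this question for global scheduling with fixed task priorities
$\tau_1>\dots>\tau_n$ upon \emph{unrelated} processors. On these
platforms the execution rate depends on both the task and the processor,
so identical and uniform platforms are special cases.

\paragraph{Related research.}
Let $O_i$ and $T_i$ be the offset and the period of $\tau_i$, and let
$P_i\equals\lcm\{T_1,\dots,T_i\}$, so that $P=P_n$. The first release of
$\tau_i$ at or after $t$ occurs at
\[
 \rho_i(t)\equals\max\Bigl\{O_i,\;
 O_i+\Bigl\lceil\frac{t-O_i}{T_i}\Bigr\rceil T_i\Bigr\}.
\]
Define
\[
 S_1=\widehat S_1\equals O_1,\qquad
 S_i\equals\rho_i(S_{i-1}),\qquad
 \widehat S_i\equals\rho_i(\widehat S_{i-1})+P_i\qquad(i>1).
\]
The main result of Cucu and Goossens~\cite[Theorems 11 and 14]{CG08} is
that a feasible task-level fixed-priority schedule, in the model of
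Section~\ref{model}, has period $P$ from $S_n$ if deadlines are
constrained, and from $\widehat S_n$ if they are arbitrary. It extends
their work on uniform and identical platforms~\cite{CG06,CG07}, and a
journal version appeared as~\cite{CG11}. The sequence $S_i$ comes from
the uniprocessor study of Goossens and Devillers~\cite{GD97}. Later
bounds for identical processors cover global EDF with constrained
deadlines~\cite{GM10} and all deterministic memoryless
schedulers~\cite{GGC13,GGC16}. They do not imply the bound
$\widehat S_n$, for which we know of no argument other than that of Cucu
and Goossens.

That argument, as given in~\cite{CG08}, has three stages. A proof by
first counterexample compares the progress of each job with that of the
job released $P$ units later. This is converted into a lexicographic
comparison of task states. An induction on the priority levels then
shows that the system state repeats: either the task under study leaves
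an available processor unused, and two states coincide, or it never
does, and unequal states would make the system infeasible.

\paragraph{This research.}
Apart from its fixed parameters, the scheduler looks at just one fact
about a task, namely whether it is active. We prove that this fact
repeats, without proving that the state does. The tool is
Lemma~\ref{restart}: to decide whether $\tau_i$ is active at $t$, one
may restart it with an empty queue at $t-P_i$. The activity of $\tau_i$
is thus a monotone function of its releases and of the processors
offered to it during the last $P_i$ time units. It repeats as soon as
this window does.

The proof therefore needs no comparison of jobs or of system states, no
case distinction on idle instants, and no overload argument. It does not
use the deadlines at all. For constrained deadlines the known argument
is already short, and we include it in our notation.

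Several ingredients are borrowed. The induction on priority levels is
that of~\cite{GD97,CG08}. The idea that a later hyper-period is at least
as loaded as an earlier one goes back to Leung and Merrill~\cite{LM80}
and is also central in~\cite{CG08}. Lemma~\ref{left} isolates a step of
the predictability proofs of~\cite{CG08,CG10}. The backlog recursion is
Lindley's~\cite{Lin52}, and starting a monotone queue empty in the past
is the device of Loynes~\cite{Loy62}. Our contribution is the restart
lemma for these schedules and the proof built on it. No result from the
literature is assumed.

\paragraph{Organization.}
Section~\ref{model} fixes the model. Section~\ref{periodicity} contains
the complete proof of both bounds. Section~\ref{tests}, which that proof
does not need, derives the feasibility tests. Section~\ref{conclusion}
concludes.

\section{Definitions and assumptions}\label{model}

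The system $\tau$ has $n$ tasks, indexed by decreasing priority. Task
$\tau_i$ has integer parameters $O_i\ge0$ and $T_i,C_i,D_i\ge1$. At each
instant $O_i+kT_i$, $k\ge0$, it releases a job that requires $C_i$ units
of work and is due $D_i$ time units later. Deadlines are
\emph{constrained} if $D_i\le T_i$ for all $i$, and \emph{arbitrary} if
no such condition is imposed. A job is \emph{active} while it is
released and unfinished, and a task is active while it has an active
job. The jobs of a task are served in FIFO order, and late jobs are not
dropped.

There are $m$ processors $\pi_1,\dots,\pi_m$. A task $\tau_i$ that holds
$\pi_j$ during $[t,t+1)$ completes $s_{i,j}\ge0$ units of its pending
work, or all of it if less remains. Section~\ref{conventions} covers
other conventions for a job that ends inside a time unit. Processor
$\pi_j$ is \emph{eligible} for $\tau_i$ if $s_{i,j}>0$. Each task ranks
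its eligible processors once and for all, faster ones first. Time ranges
over $\mathbb Z$, and nothing is released before $0$.

\begin{Definition}[Schedule]\label{sched}
At each instant $t$ the tasks are examined in the order
$\tau_1,\dots,\tau_n$. Each active task takes its best-ranked eligible
processor among those not yet taken, if there is one. The
\emph{schedule} $\sigma(t)$ is the resulting assignment of tasks to
processors, and $\sigma^{(i)}(t)$ is its restriction to
$\tau_1,\dots,\tau_i$. We write $a_i(t)$ for the set of processors
unused in $\sigma^{(i)}(t)$. In particular $\sigma^{(0)}(t)$ is empty
and $a_0(t)$ contains all processors.
\end{Definition}

This is the preemptive, work-conserving, task-level fixed-priority
scheduler of~\cite{CG08}, and all our statements refer to it. The system
is \emph{feasible} if this schedule meets every deadline. A function $f$
of time has \emph{period $p$ from $z$} if $f(t+p)=f(t)$ for all
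$t\ge z$.

\begin{Definition}[Released work, offered rate, backlog]
Let $r_i(t)\equals C_i$ if $\tau_i$ releases a job at $t$, and
$r_i(t)\equals0$ otherwise. The rate \emph{offered} to $\tau_i$ is
$v_i(t)\equals\max\{s_{i,j}\mid\pi_j\in a_{i-1}(t)\}$, with
$\max\emptyset=0$. The \emph{backlog} $w_i(t)$ is the work of $\tau_i$
released at or before $t$ and not executed before $t$.
\end{Definition}

Thus $\tau_i$ is active at $t$ if and only if $w_i(t)>0$. We have
$w_i(t)=0$ for $t<0$, and
\begin{equation}\label{rec}
 w_i(t+1)=\max\{0,\;w_i(t)-v_i(t)\}+r_i(t+1).
\end{equation}

\section{Periodicity of task-level fixed-priority schedules}
\label{periodicity}

\subsection{Asynchronous constrained deadline systems}

Here a task has no old work when it releases a job, and the argument
of~\cite{GD97,CG08} reads as follows.

\begin{Theorem}\label{constrained}
If $\tau$ is feasible and has constrained deadlines, then the schedule
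and all the backlogs have period $P$ from $S_n$.
\end{Theorem}

\begin{proof}
We show by induction that $w_i$ and $\sigma^{(i)}$ have period $P$ from
$S_i$. This holds for $\sigma^{(i-1)}$, trivially if $i=1$ and because
$S_i\ge S_{i-1}$ otherwise. Hence it holds for $v_i$. It holds for $r_i$
because $S_i\ge O_i$. Now $S_i$ and $S_i+P$ are release instants of
$\tau_i$, at which all its earlier jobs are due and therefore finished.
So $w_i(S_i)=C_i=w_i(S_i+P)$. The claim follows for $w_i$
by~\eqref{rec}, and then for $\sigma^{(i)}$ by Definition~\ref{sched}.
\end{proof}

\subsection{Asynchronous arbitrary deadline systems}

We need two short lemmas. The first concerns a single allocation step.

\begin{Lemma}\label{left}
Consider two situations in which the sets of processors available to
$\tau_i$ are $X$ and $Y$ respectively, with $X\subseteq Y$. Suppose that
$\tau_i$ is active in the first situation if it is active in the second.
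Then the sets $X'$ and $Y'$ that it leaves satisfy $X'\subseteq Y'$.
\end{Lemma}

\begin{proof}
If $\tau_i$ takes from $Y$ a processor that also belongs to $X$, then
this processor is its best-ranked one in $X$ too, and it is taken from
$X$ as well.
\end{proof}

Fix a task $\tau_i$ and an integer $p\ge1$. For $x\ge0$, let $G_t(x)$ be
the value reached at time $t$ by recursion~\eqref{rec} when it is
started with the value $x$ at time $t-p$. Then
\begin{equation}\label{block}
 w_i(t)=G_t\bigl(w_i(t-p)\bigr).
\end{equation}
The map $G_t$ inherits the following property from the steps
of~\eqref{rec}.
\begin{itemize}
\item[(M)] $G_t(x)$ is a non-negative function, the same for every $t$,
of $x$, of the values of $r_i$ on $(t-p,t]$ and of the values of $v_i$
on $[t-p,t)$. It is non-decreasing in $x$ and in $r_i$, and
non-increasing in $v_i$.
\end{itemize}

\begin{Lemma}[Restart]\label{restart}
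Suppose that $G_t\le G_{t+p}$ pointwise for all $t$. Then, for all $t$,
task $\tau_i$ is active at $t$ if and only if $G_t(0)>0$.
\end{Lemma}

\begin{proof}
If $G_t(0)>0$, then $w_i(t)\ge G_t(0)>0$ by~\eqref{block} and (M). If
$G_t(0)=0$, then the smaller maps $G_{t-p},G_{t-2p},\dots$ also send $0$
to $0$. We have $w_i(t-kp)=0$ for large $k$, and $k$ applications
of~\eqref{block} give $w_i(t)=0$.
\end{proof}

\begin{Theorem}\label{arbitrary}
Let $Z_0\equals-\infty$ and
$Z_i\equals\max\{Z_{i-1},\,O_i-T_i\}+P_i$ for $1\le i\le n$. The
schedule of any arbitrary deadline system $\tau$, feasible or not, has
period $P$ from $Z_n$. Moreover $Z_n\le\widehat S_n$, so it has period
$P$ from $\widehat S_n$.
\end{Theorem}

\begin{proof}
Put $P_0\equals1$. We prove by induction on $i$ that
\begin{itemize}
\item[(a)] $a_i(t+P_i)\subseteq a_i(t)$ for all $t$;
\item[(b)] $\sigma^{(i)}(t+P_i)=\sigma^{(i)}(t)$ for all $t\ge Z_i$.
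\end{itemize}
Both are trivial for $i=0$. Let $i\ge1$ and $p\equals P_i$. Since
$P_{i-1}$ divides $p$, the statements for $i-1$ also hold with the shift
$p$. Since $T_i$ divides $p$ as well, we have for all $t$
\begin{align*}
 v_i(t)&\ge v_i(t+p), &&\text{with equality if } t\ge Z_{i-1},\\
 r_i(t)&\le r_i(t+p), &&\text{with equality if } t>O_i-T_i.
\end{align*}
By (M) and the definition of $Z_i$, this gives
\begin{equation}\label{shift}
 G_t\le G_{t+p}\ \text{ for all } t,
 \qquad\text{with equality if } t\ge Z_i.
\end{equation}
By Lemma~\ref{restart} and~\eqref{shift}, if $\tau_i$ is active at $t$,
then it is active at $t+p$. Lemma~\ref{left}, with $X=a_{i-1}(t+p)$ and
$Y=a_{i-1}(t)$, now gives (a). If $t\ge Z_i$, the equality
in~\eqref{shift} shows in the same way that $\tau_i$ is active at both
instants or at neither. Since also
$\sigma^{(i-1)}(t)=\sigma^{(i-1)}(t+p)$, we obtain (b).

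Finally $Z_1=O_1=\widehat S_1$, and
$\widehat S_i\ge\max\{\widehat S_{i-1},O_i\}+P_i$ for $i>1$. Hence
$Z_i\le\widehat S_i$ for all $i\ge1$.
\end{proof}

Theorems~\ref{constrained} and~\ref{arbitrary} together contain the main
result of~\cite{CG08}.

\subsection{Jobs that end inside a time unit}\label{conventions}

With general rates a job may end strictly between two integer instants,
and~\cite{CG08} does not spell out what happens then.
In~\eqref{rec} the rest of the time unit goes to the next active job of
the same task. Both theorems also hold under the two other natural
conventions. Indeed, the proofs use~\eqref{rec} only through (M),
through~\eqref{block}, and through the fact that $r_i$, $v_i$ and the
present backlog determine the future backlog.

\begin{description}
\item[One job per time unit.] The rest of the time unit is lost. A
backlog $w>0$ consists of the oldest job and $\lceil w/C_i\rceil-1$
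untouched jobs. So $\max\{0,w-v\}$ in~\eqref{rec} is replaced by
\[
 \max\bigl\{0,\;w-v,\;C_i(\lceil w/C_i\rceil-1)\bigr\}.
\]
This is still non-decreasing in $w$ and non-increasing in $v$, so (M)
holds.

\item[Continuous time.] Processors are reassigned at the moment a job
ends, and $t$ is real. A bounded interval contains finitely many
releases and completions, so $v_i$ is a step function. Let $R(I)$ be the
work released by $\tau_i$ in an interval $I$. A backlog $x$ at time
$t-p$ becomes, at time $t$,
\[
 G_t(x)=\max\Bigl\{0,\;\;x+R\bigl((t-p,t]\bigr)-\int_{t-p}^t v_i,\;\;
 \max_{u\in\mathbb Z\cap(t-p,t]}
 \Bigl(R\bigl([u,t]\bigr)-\int_u^t v_i\Bigr)\Bigr\}.
\]
Each term is a lower bound on the backlog. A positive backlog equals the
second term if the queue never empties, and otherwise it equals the term
of the release $u$ that starts the current busy period. Property (M) can
be read off this formula.
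\end{description}

\section{Exact feasibility tests}\label{tests}

A schedule may repeat while a backlog grows, so a feasibility test must
also look at the backlogs. We now derive the tests of~\cite{CG08} that
rest on the two bounds. The results of this section are stated for the
discrete model of recursion~\eqref{rec}.

\subsection{Preliminary results}

\begin{Lemma}\label{backlog}
If $\tau$ is feasible, then all the backlogs have period $P$ from $Z_n$.
\end{Lemma}

\begin{proof}
Fix $i$ and $t\ge Z_i$, and let $p=P_i$. It suffices to prove that
$w_i(t)=w_i(t+p)$. Each step of~\eqref{rec} has the form
$x\mapsto\max\{b,x+d\}$ with $b\ge0$, and composition preserves this
form. So we may write $G_t(x)=\max\{b,x+d\}$ with $b\ge0$.
By~\eqref{shift}, $G_{t+kp}\le G_t$ for all $k\in\mathbb Z$, with
equality for $k\ge0$. In particular $w_i(t+kp)\ge kd$ for $k\ge0$.
Feasibility bounds $w_i$ by $C_i\lceil D_i/T_i\rceil$, so $d\le0$.

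Consequently every $G_{t+kp}$ maps $[0,b]$ into itself. As the backlog
starts at $0$, we get $w_i(t)\le b$. Also $w_i(t)\ge b$
by~\eqref{block}. Hence $w_i(t+p)=G_t(b)=b=w_i(t)$.
\end{proof}

The next lemma is the part of the predictability
theorem~\cite{CG08,CG10} that the tests require.

\begin{Lemma}\label{predictable}
Reducing the execution requirements of some jobs delays the completion of
no job.
\end{Lemma}

\begin{proof}
Use primes for the reduced system, so that $r_i'\le r_i$. Suppose that
$a_{i-1}(t)\subseteq a'_{i-1}(t)$ for all $t$, as is the case for $i=1$.
Then $v_i'\ge v_i$, so $w_i'\le w_i$ by~\eqref{rec}, and
$a_i(t)\subseteq a_i'(t)$ by Lemma~\ref{left}. Thus $w_i'\le w_i$ for
all $i$. This argument does not require periodic releases.

Given a job of $\tau_i$, apply it after deleting the later jobs of
$\tau_i$ from both systems. The deletion does not affect the given job,
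which is now finished at an instant after its release exactly when the
backlog of $\tau_i$ is zero at that instant.
\end{proof}

\subsection{Asynchronous constrained and arbitrary deadline systems}

\begin{Corollary}\label{test}
Let $z\ge Z_n$ be an integer, for instance $\widehat S_n$. If deadlines
are constrained, $z=S_n$ is also allowed. Then $\tau$ is feasible if and
only if no deadline in $[0,z+P)$ is missed and $w_i(z)=w_i(z+P)$ for all
$i$. In that case all deadlines are still met when jobs require less
than their stated amount of work.
\end{Corollary}

\begin{proof}
Necessity follows from Theorem~\ref{constrained} and
Lemma~\ref{backlog}. Conversely, $z\ge\max_iO_i$, so the releases have
period $P$ from $z$. The backlogs at $t$ and the releases at $t+1$
determine the backlogs at $t+1$, so the backlogs also have period $P$
from $z$. The active jobs of $\tau_i$ at $t$ are the last
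$\lceil w_i(t)/C_i\rceil$ that it has released. A deadline miss at
$t+P$, with $t\ge z$, therefore implies one at $t$, and a first miss
would lie in $[0,z+P)$. The last assertion follows from
Lemma~\ref{predictable}.
\end{proof}

Unlike Theorem~\ref{arbitrary}, this test does not extend to the
convention of one job per time unit. Take two processors of speeds $2$
and $1$, and two tasks with $(O_i,C_i,T_i,D_i)$ equal to $(0,4,4,4)$ and
$(2,3,2,3)$. Then $P=4$, $\widehat S_2=6$, and $v_2$ repeats the values
$1,1,2,2$ from time $0$. Under that convention,
\[
 \bigl(w_2(2),\dots,w_2(11)\bigr)=(3,1,3,2,4,3,4,3,5,3).
\]
The backlog has period $4$ from time $7$ and all deadlines are met, but
$w_2(6)\ne w_2(10)$. So under that convention the schedule repeats from
$\widehat S_n$ although the system state need not.

\section{Conclusion}\label{conclusion}

Under the scheduler of Definition~\ref{sched}, the activity of $\tau_i$
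is decided by its releases and offered rates over the last $P_i$ time
units. This fact and one induction give the arbitrary deadline bound of
Cucu and Goossens. Feasibility is used only for the bound $S_n$ in the
constrained deadline case, and to pass from a repeating schedule to
repeating backlogs.

\end{document}
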